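\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\alg}{\textsc{DePoS}\xspace}
\newcommand{\adaalg}{\textsc{Ada}-\textsc{DePoS}\xspace}
\newcommand{\mwalg}{\textsc{MOWS}\xspace}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Em}{\mathbb{E}_{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\title{Minimax Regret for Adaptive Importance Sampling with Mixtures}
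\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online variance reduction with mixtures, in which a learner combines $k$ proposal distributions, draws one sample per round, and competes with the mixture of least total variance in hindsight. The best known regret after $T$ rounds grows as $T^{4/5}$, with polynomial factors in $k$ and in a bound $c$ on the proposal densities. We show that the minimax regret is
\[
\min\big\{T,\; k^{1/3}T^{2/3},\; (c\ln k)^{1/4}T^{3/4}\big\}
\]
up to a factor $\order((\ln T)^{1/3})$. The upper bounds are attained by efficient algorithms against adaptive adversaries, while the lower bound holds for a single fixed integrand and for samplers that are not restricted to mixtures. Our main algorithm needs no bound on the densities and no tuning of its exploration rate. Its regret is logarithmic in $T$ against every mixture that gives constant weight to the nominal distribution. We also determine the rates for integrands with only finitely many moments, and show that under full information the minimax regret is $\Theta(\sqrt T)$ whatever $k$ and $c$ are.
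\end{abstract}

\section{Introduction}

We study the problem of online variance reduction with mixtures~\cite{borsos2019}, where a learner estimates a sequence of expectations by importance sampling and has to learn where to sample as it goes. The learner is given $k$ proposal distributions, one of which is the nominal distribution that defines the expectations. In each round $t=1,\ldots,T$ it chooses a mixture of the proposals, draws one point, and sees the current integrand at that point only. Its \emph{regret} is the total variance of its estimates minus that of the best fixed mixture. In stochastic optimization the integrand is the gradient at the current iterate, so it changes with time and depends on earlier samples. In Monte Carlo integration the integrand is fixed, and the problem is that of adapting the weights of a mixture sampler~\cite{veach1995,hesterberg1995,owen2000}. That case has been treated by asymptotically optimal iterations~\cite{douc2007} and by convex optimization on pilot samples~\cite{he2014}.

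Regret bounds were first obtained for a domain of $n$ points whose probabilities are adjusted individually~\cite{namkoong2017,salehi2017,borsos2018}. Against all distributions on these points, Borsos et al.~\cite{borsos2018} achieve regret $\tilde\order(n^{1/3}T^{2/3})$. This bound is vacuous when $n>T$, and its analysis relies on the variance being a sum of terms that each involve one decision variable.

Mixtures avoid the dependence on $n$, but overlapping proposals couple the variables. Borsos et al.~\cite{borsos2019} apply Online Newton Step~\cite{hazan2007} on a restricted simplex and obtain regret $\tilde\order(T^{4/5})$, or $\tilde\order(T^{2/3})$ if the whole integrand is revealed after each round. Both bounds depend polynomially on $k$ and on the largest density $c$ of a proposal relative to the nominal distribution. The latter can be as large as $n$, and it is infinite for two Gaussians with the same covariance and different means. To our knowledge these bounds have not been improved. This leaves open the optimal exponent of $T$, and whether the dependence on $c$ or on $k$ is needed.

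In this work we answer both questions (see Table~\ref{tab:comparisons}). One algorithm has regret $\order((k\ln T)^{1/3}T^{2/3})$ with no dependence on $c$. A second has regret $\order((c\ln k)^{1/4}T^{3/4})$ and takes $\order(k)$ time per round. We prove that the better of the two is optimal up to a factor $\order((\ln T)^{1/3})$. So either polynomial dependence can be removed, but removing the one on $k$ raises the exponent of $T$ from $2/3$ to $3/4$. The characterization extends to unbounded integrands under a moment condition. Under full information neither parameter matters.

Our first algorithm is a reduction to online portfolio selection~\cite{cover1991}, where logarithmic regret is possible without any bound on the gradients. It lowers its exploration rate through restarts, and the negative regret of a completed epoch pays for the next epoch. This accounting is due to Luo et al.~\cite{luo2018}, who use it to tune the curvature parameter of a portfolio algorithm (see also~\cite{zimmert2022}). Our second algorithm uses multiplicative weights with the optimistic estimates of Audibert and Bubeck~\cite{audibert2010}. The main point of its analysis is that the variance of the estimates is controlled by the algorithm's own guarantee against the nominal distribution.

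\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Regret for bounded integrands, without logarithmic factors and without the trivial cap $T$. The density bound $c$ and the domain size $n$ may be infinite.}
\label{tab:comparisons}
\smallskip
\begin{tabular}{|c|c|c|}
\hline
Feedback & Result & Regret \\
\hline
One sample & Individual probabilities~\cite{borsos2018} & $n^{1/3}T^{2/3}$ \\
& Online Newton Step~\cite{borsos2019} & $\mathrm{poly}(k,c)\,T^{4/5}$ \\
& \adaalg (\textbf{Theorem~\ref{thm:ada}}) & $k^{1/3}T^{2/3}$ \\
& \mwalg (\textbf{Theorem~\ref{thm:mw}}) & $c^{1/4}T^{3/4}$ \\
& Lower bound (\textbf{Theorem~\ref{thm:minimax}}) & $\min\{k^{1/3}T^{2/3},\,c^{1/4}T^{3/4}\}$ \\
\hline
Full information & Online Newton Step~\cite{borsos2019} & $\mathrm{poly}(k,c)\,T^{2/3}$ \\
& Upper and lower bound (\textbf{Theorem~\ref{thm:full}}) & $\sqrt T$ \\
\hline
\end{tabular}
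\end{table}

\subsection{Notation and Setup}\label{subsec:setup}

Let $\mu$ be a probability measure on a space $\cX$, called the nominal distribution. The \emph{dictionary} consists of probability densities $q_1,\ldots,q_k:\cX\to[0,\infty)$ with respect to $\mu$, where $q_1\equiv1$. We write $c\in[1,\infty]$ for an upper bound on all of them. Let $\Delta_k$ be the probability simplex, with vertices $e_1,\ldots,e_k$, and let $q_w=\sum_jw_jq_j$ for $w\in\Delta_k$. We assume $k,T\ge2$ and write $[k]=\{1,\ldots,k\}$.

In round $t$ the learner chooses $w_t\in\Delta_k$, and we abbreviate $Q_t=q_{w_t}$. The adversary, who knows the past and $w_t$, chooses a measurable function $h_t:\cX\to[0,1]$. A point $X_t$ is then drawn with density $Q_t$, and the learner observes $X_t$ and $h_t(X_t)$. We denote by $\E_t$ the conditional expectation just before this draw. The cost of a mixture $w$ is
\[
f_t(w)=\Em\left[\frac{h_t}{q_w}\right],
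\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. If $h_t=\|g_t\|^2$ for an integrand $g_t$, then $f_t(w_t)$ is the second moment of the estimate $g_t(X_t)/Q_t(X_t)$ of $\Em[g_t]$. It differs from the variance by $\|\Em[g_t]\|^2$, which does not depend on $w_t$. Define
\[
F=\sum_{t=1}^Tf_t(w_t),\qquad V(u)=\sum_{t=1}^Tf_t(u),\qquad V^*=\inf_{u\in\Delta_k}V(u),
\]
and let $\Reg(u)=F-V(u)$ and $\Reg=F-V^*$. Note that $V^*\le V(e_1)\le T$. When $\mu$ is uniform on $n$ points, this is the normalized regret of~\cite{borsos2019}.

For a fixed integrand the regret has a direct statistical meaning. The errors of the $T$ estimates are martingale differences, so their average has mean squared error exactly $\sigma_*^2/T+\E[\Reg]/T^2$, where $\sigma_*^2$ is the least variance of any mixture.

Finally, for $\gamma\in(0,\frac12]$ let $u^\gamma=\gamma e_1+(1-\gamma)u$ be the \emph{defensive} version of $u$~\cite{hesterberg1995}, and call $\gamma$ the \emph{floor}. The map $u\mapsto u^\gamma$ sends $\Delta_k$ onto $\Delta_k^\gamma=\{v\in\Delta_k:v_1\ge\gamma\}$, and
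\begin{equation}\label{eq:smooth}
q_{u^\gamma}\ge\gamma,\qquad V(u^\gamma)\le\frac{V(u)}{1-\gamma}\le(1+2\gamma)V(u).
\end{equation}

\section{Defensive Portfolio Sampling}\label{sec:base}

The natural unbiased estimate of $f_t(u)$ is $h_t(X_t)/(Q_t(X_t)q_u(X_t))$. It equals $a_t/\rho_t(u)$, where
\begin{equation}\label{eq:a}
a_t=\frac{h_t(X_t)}{Q_t(X_t)^2},\qquad \rho_t(u)=\frac{q_u(X_t)}{Q_t(X_t)}.
\end{equation}
With floor $\gamma$, its value at $w_t$ is at most $1/\gamma^2$, while its gradient can be of order $c/\gamma^3$. An algorithm whose regret scales with the gradient pays for the larger quantity.

To pay only for the smaller one, observe that the estimated regret $a_t(1-1/\rho_t(u))$ is at most $a_t\ln\rho_t(u)$. We therefore work with the concave surrogate
\begin{equation}\label{eq:S}
S_t(u)=\sum_{s=1}^ta_s\ln\rho_s(u).
\end{equation}
This is a weighted log-wealth in a market whose assets are the proposals. A weight of at most one can be absorbed by shrinking the price relatives toward one, as in Soft-Bayes~\cite{orseau2017}. Hence $\gamma^2S_t$ is controlled by ordinary portfolio regret. The resulting method is Defensive Portfolio Sampling (\alg, Algorithm~\ref{alg:base}).

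\begin{algorithm}[t]
\caption{Defensive Portfolio Sampling (\alg)}\label{alg:base}
\textbf{Input}: floor $\gamma\in(0,\frac12]$, portfolio algorithm $\cP$ on $k$ assets\\
\For{$t=1,2,\ldots$}{
Receive $x_t\in\Delta_k$ from $\cP$ and play $w_t=x_t^\gamma$.\\
Observe $X_t$ and $h_t(X_t)$, and compute $a_t$ and $\rho_t$ by Eq.~\eqref{eq:a}.\\
Send to $\cP$ the price relatives $r_{t,j}=1-\gamma^2a_t+\gamma^2a_t\,\rho_t(e_j^\gamma)$ for $j\in[k]$.
}
\end{algorithm}

Throughout, $\cP$ is a deterministic algorithm that outputs $x_s\in\Delta_k$ before seeing $r_s\in(0,\infty)^k$ and guarantees, on every sequence,
\begin{equation}\label{eq:portfolio}
\sum_{s=1}^t\ln\frac{\inner{x,r_s}}{\inner{x_s,r_s}}\le R\qquad\text{for all }x\in\Delta_k\text{ and }t\le T.
\end{equation}
A guarantee at $t=T$ suffices, since any sequence can be padded with all-one vectors. Cover's algorithm has $R=(k-1)\ln(T+1)$~\cite{cover1991,cover1996}. The algorithm of J\'ez\'equel et al.~\cite[Theorem~1.1]{jezequel2022} has $R=\order(k\ln(T+k))$ and takes $\tilde\order(k^2T+k^3)$ time per round. The recent preprint~\cite{jouanne2026} obtains the same order of regret with time per round independent of $T$.

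\begin{theorem}\label{thm:base}
For any $\delta\in(0,1)$, with probability at least $1-\delta$, \alg ensures
\[
\Reg\le2\gamma V^*+2+\frac{R+k\ln(e(T+1))+\ln(1/\delta)}{\gamma^2}.
\]
\end{theorem}

Taking $\gamma$ of order $(k\ln T/T)^{1/3}$ already gives regret $\order((k\ln T)^{1/3}T^{2/3})$. This floor is too small on easier instances. If $V^*\ll T$, which is when importance sampling helps most, the floor should be tuned to $V^*$. If the best mixture gives constant weight to $\mu$, a constant floor costs nothing. Neither property is known in advance, and the next section adapts to both.

\section{\adaalg}\label{sec:ada}

We start from the floor $\frac12$ and halve it whenever the surrogate shows that the learner is far ahead of every mixture $v$ with $v_1\ge2\gamma$ (Algorithm~\ref{alg:ada}). Call the rounds played with one floor an \emph{epoch}.

\begin{algorithm}[t]
\caption{\adaalg}\label{alg:ada}
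\textbf{Input}: confidence $\delta\in(0,1)$, portfolio algorithm $\cP$ with regret bound $R$\\
\textbf{Initialize}: $\gamma=\frac12$, \ $D=k\ln(e(T+1))+\ln(T/\delta)$, \ $\Lambda=R+D$\\
Run \alg with floor $\gamma$ and a fresh copy of $\cP$, forming $S_t$ from the rounds of this run only, until after some round\label{line:run}
\begin{equation}\label{eq:test}
\max_{v\in\Delta_k:\ v_1\ge2\gamma}S_t(v)\le-\frac{5\Lambda}{\gamma^2}.
\end{equation}\\
Set $\gamma\leftarrow\gamma/2$ and return to Line~\ref{line:run}.
\end{algorithm}

Both outcomes of the test are informative. When it fires, the learner's lead over these mixtures covers the regret of the next epoch, even though the bound for that epoch is four times larger. As long as it does not fire, some $z$ with $z_1\ge2\gamma$ is not far behind the learner. The midpoint of $z$ and any other mixture $v$ respects the floor, so the learner competes with that midpoint. By concavity, $v$ cannot be far ahead of the learner, even if $v$ itself violates the floor. The following lemma makes this precise.

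\begin{lemma}\label{lem:epoch}
Fix a set $U\subset\Delta_k$ of at most $(e(T+1))^k$ mixtures, each with positive first coordinate. With probability at least $1-\delta$, for every $v\in U$ and every epoch, the regret of \adaalg against $v$ within the epoch is at most
\begin{enumerate}
\item[(a)] $7\Lambda/\gamma^2$ in all cases;
\item[(b)] $\Lambda/\gamma^2$ if $v_1\ge\gamma$;
\item[(c)] $-4\Lambda/\gamma^2$ if $v_1\ge2\gamma$ and the epoch ends because~\eqref{eq:test} holds.
\end{enumerate}
Here $\gamma$ is the floor of the epoch.
\end{lemma}

To pass from a finite set to all mixtures we use a grid that approximates from above. Its size does not depend on the densities.

\begin{lemma}\label{lem:grid}
There is a set $\cN\subset\Delta_k$ of at most $(e(T+1))^k$ vectors with positive coordinates such that every $u\in\Delta_k$ has some $v\in\cN$ with $v\ge\frac{T}{T+1}u$ coordinatewise. In particular, $V(v)\le(1+\frac1T)V(u)$.
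\end{lemma}

\begin{theorem}\label{thm:ada}
With probability at least $1-\delta$, \adaalg ensures
\[
\Reg(u)\le\frac{217\Lambda}{u_1^2}\qquad\text{for all }u\in\Delta_k\text{ with }u_1>0,
\]
and consequently $\Reg=\order\big(\Lambda^{1/3}(V^*)^{2/3}+\Lambda\big)$. With $\cP$ from~\cite{jezequel2022}, $\Lambda=\order(k\ln(T+k)+\ln(1/\delta))$.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:epoch} with $U=\cN$, and fix $v\in\cN$. By part (a), the epochs with $\gamma>v_1/2$ contribute at most
\[
7\Lambda\cdot\frac{4}{v_1^2}\left(1+\frac14+\frac1{16}+\cdots\right)=\frac{112\Lambda}{3v_1^2}.
\]
All later epochs satisfy $v_1\ge2\gamma$. If there is exactly one, its floor exceeds $v_1/4$, and it contributes at most $16\Lambda/v_1^2$ by part (b). If there are several, let $\gamma$ be the last floor. The last epoch contributes at most $\Lambda/\gamma^2$. By part (c), the one before it contributes at most $-4\Lambda/(2\gamma)^2=-\Lambda/\gamma^2$, and the others contribute negative amounts. In all cases $\Reg(v)\le54\Lambda/v_1^2$.

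Given $u$ with $u_1>0$, take $v$ from Lemma~\ref{lem:grid}. Then $v_1\ge u_1/2$, and $V(v)\le V(u)+1/u_1$ because $V(u)\le T/u_1$. Thus $\Reg(u)\le216\Lambda/u_1^2+1/u_1$, and the first claim follows from $\Lambda\ge1$. Applying it to $u^\gamma$ and using Eq.~\eqref{eq:smooth} gives $\Reg\le2\gamma V^*+217\Lambda/\gamma^2$ for all $\gamma\in(0,\frac12]$ at once. Take $\gamma=\min\{\frac12,(\Lambda/V^*)^{1/3}\}$.
\end{proof}

\textbf{Computational complexity.}
A round of \alg draws from one proposal, evaluates the $k$ densities at the sample, and makes one call to $\cP$. In addition, \adaalg maximizes a weighted sum of at most $T$ logarithms of linear functions over a simplex. This is a convex program, and solving it to additive accuracy one affects only the constants above. The time per round is therefore polynomial in $k$ and $T$, and no integral over $\cX$ is ever computed.

\section{Large Dictionaries and Minimax Rates}\label{sec:minimax}

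The bounds so far are vacuous when $k\ge T$. For large dictionaries with bounded densities we use Multiplicative Optimistic Weights Sampling (\mwalg, Algorithm~\ref{alg:mw}). The quantity $z_{t,j}$ estimates the linearized gain of the $j$th proposal. Dividing by $1-\eta z_{t,j}$ makes the update optimistic, as in~\cite{audibert2010}.

\begin{algorithm}[t]
\caption{Multiplicative Optimistic Weights Sampling (\mwalg)}\label{alg:mw}
\textbf{Input}: floor $\gamma\in(0,\frac12]$, density bound $c<\infty$\\
\textbf{Initialize}: $\eta=\gamma^3/(2c)$ and $W_{1,j}=1$ for $j\in[k]$\\
\For{$t=1,2,\ldots$}{
Set $x_{t,j}=W_{t,j}/\sum_iW_{t,i}$, play $w_t=x_t^\gamma$, and observe $X_t$ and $h_t(X_t)$.\\
Set $z_{t,j}=a_t\,\rho_t(e_j^\gamma)$ and $W_{t+1,j}=W_{t,j}/(1-\eta z_{t,j})$ for $j\in[k]$.
}
\end{algorithm}

\begin{theorem}\label{thm:mw}
For any $\delta\in(0,1)$, with probability at least $1-\delta$, \mwalg ensures
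\[
\Reg\le6\gamma V^*+\frac{4c\ln(2k/\delta)}{\gamma^3}.
\]
\end{theorem}

The variance term in the analysis is proportional to $\sum_t\Em[h_t/Q_t^2]$. Bounding this sum by $F/\gamma$ would only give $T^{4/5}$. But the same sum is the total linearized gain of $e_1$, which the algorithm competes with, so it is at most about $F$. This saves a factor $1/\gamma$ and yields $T^{3/4}$.

We now show that the two algorithms together are nearly optimal. We also allow unbounded integrands, which are common in importance sampling. For $p\in(1,\infty)$ call $h\ge0$ \emph{$p$-admissible} if $\Em[h^p]\le1$, and for $p=\infty$ if $h\le1$. Put $\theta=2/(p-1)$, so that $\theta=0$ in the bounded case. The minimax regret $\mathcal R_p(k,c,T)$ is the supremum, over all $(\cX,\mu)$ and all dictionaries of $k$ densities bounded by $c$, of the best expected regret that a learner can guarantee against $p$-admissible functions $h_t$.

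\begin{theorem}\label{thm:minimax}
Let $k\ge3$, $c\in[2,\infty]$, $T\ge2$ and $p\in(1,\infty]$, and define
\[
\psi=T\cdot\min\left\{1,\ \Big(\frac{k\ln T}{T}\Big)^{\frac1{3+\theta}},\ \Big(\frac{c\ln k}{T}\Big)^{\frac1{4+\theta}}\right\}.
\]
Then, with universal constants,
\[
\Omega\big(\psi/(\ln T)^{1/3}\big)\le\mathcal R_p(k,c,T)\le\order(\psi).
\]
If $k\ge\max\{16,T^2\}$, then $\mathcal R_p(k,c,T)=\Theta(\psi)$. The lower bounds hold with $\mu$ uniform on a finite set and $h_1=\cdots=h_T$, even for randomized learners that may sample from arbitrary distributions on $\cX$.
\end{theorem}

The lower bound comes from a region where $h$ is rarely nonzero. If $h$ is a Bernoulli variable of mean $\epsilon^2$ there, the ideal density is about $\epsilon$. A learner that samples at this rate sees only about $\epsilon^3T$ nonzero values. If the region hides more independent choices than that, the learner loses order $\epsilon$ per round. A dictionary can encode about $\min\{k,c/\epsilon\}$ such choices. The factor $1/\epsilon$ arises because each proposal needs to place only mass $\epsilon$ in the region, so it can concentrate there without exceeding the density bound.

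\begin{lemma}\label{lem:lower}
Let $K,L\ge1$ be integers and let $\epsilon\in(0,1]$ satisfy $\epsilon^{3+\theta}T\le2KL$. There is a finite set $\cX$ with uniform $\mu$, and a dictionary of $K2^L+1$ densities bounded by $2\max\{1,K\epsilon\}$, with the following property. For every learner, even one that is randomized and samples from arbitrary distributions, there are a $p$-admissible $h$ and a mixture $u$ of $K$ of the densities such that $\E[\Reg(u)]\ge\epsilon T/40$ when $h_t=h$ for all $t$.
\end{lemma}

As in the theory of statistical aggregation~\cite{tsybakov2003}, competing with the best single proposal is easier than competing with the best mixture. Our tools give its rate up to constants.

\begin{corollary}\label{cor:select}
For bounded integrands, $k\ge3$ and $c\in[2,\infty]$, the minimax value of $\E[\max_j\Reg(e_j)]$ is $\Theta\big(\min\{T,(\ln k)^{1/3}T^{2/3}\}\big)$.
\end{corollary}

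Finally, the dependence on the dictionary is caused entirely by the limited feedback.

\begin{theorem}\label{thm:full}
If the whole function $h_t:\cX\to[0,1]$ is revealed after each round, then for every dictionary there is a deterministic learner that plays mixtures and has $\Reg\le7\sqrt T$. There is a dictionary with $k=c=2$ on which every learner has worst-case expected regret at least $\sqrt T/16$.
\end{theorem}

Theorem~\ref{thm:full} is proved in Appendix~\ref{app:full}. Theorem~\ref{thm:minimax} and Corollary~\ref{cor:select} follow from the other results by truncation and a choice of parameters, as shown in Appendix~\ref{app:proofs}.

\section{Detailed Analysis}\label{sec:proofs}

This section contains the analysis of the three algorithms and the lower bound construction. Lemma~\ref{lem:grid} is proved in Appendix~\ref{app:proofs}.

\paragraph{Analysis of \alg}
We use the inequality
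\begin{equation}\label{eq:bernoulli}
y^\lambda\le1-\lambda+\lambda y\qquad(y>0,\ 0\le\lambda\le1)
\end{equation}
twice, both times with $\lambda=\gamma^2a_t$. This value lies in $[0,1]$ because $h_t\le1$ and $Q_t\ge\gamma$. With $y=\rho_t(v)$ the inequality bounds the surrogate by the portfolio regret. With $y=1/\rho_t(v)$ it bounds the true regret by the surrogate.

\begin{lemma}\label{lem:surrogate}
\alg guarantees $S_t(v)\le R/\gamma^2$ for all $t\le T$ and $v\in\Delta_k^\gamma$.
\end{lemma}

\begin{proof}
Each $r_{s,j}$ is a convex combination of $1$ and $\rho_s(e_j^\gamma)>0$, so it is positive. Since $\rho_s$ is linear, for every $x\in\Delta_k$ we have
\[
\inner{x,r_s}=1-\gamma^2a_s+\gamma^2a_s\,\rho_s(x^\gamma).
\]
In particular $\inner{x_s,r_s}=1$. By Eq.~\eqref{eq:bernoulli},
\begin{equation}\label{eq:reduction}
\gamma^2S_t(x^\gamma)\le\sum_{s=1}^t\ln\inner{x,r_s},
\end{equation}
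and the right side is at most $R$ by Eq.~\eqref{eq:portfolio}. Every $v\in\Delta_k^\gamma$ has the form $x^\gamma$.
\end{proof}

\begin{lemma}\label{lem:concentration}
Fix a finite set $U\subset\Delta_k$ of mixtures with positive first coordinate. In a run of \alg, with probability at least $1-\delta$, for all rounds $t$ and all $v\in U$,
\[
\sum_{s=1}^t\big(f_s(w_s)-f_s(v)\big)\le S_t(v)+\frac{\ln(|U|/\delta)}{\gamma^2}.
\]
\end{lemma}

\begin{proof}
As $X_s$ has density $Q_s$, we have $\E_s[a_s]=f_s(w_s)$ and $\E_s[a_s/\rho_s(v)]=f_s(v)$. Write $d_s=f_s(w_s)-f_s(v)$, which is determined before $X_s$ is drawn. By Eq.~\eqref{eq:bernoulli},
\[
\E_s\left[\rho_s(v)^{-\gamma^2a_s}\right]\le\E_s\left[1-\gamma^2a_s+\frac{\gamma^2a_s}{\rho_s(v)}\right]=1-\gamma^2d_s\le e^{-\gamma^2d_s}.
\]
So $\exp\big(\gamma^2\sum_{s\le t}d_s-\gamma^2S_t(v)\big)$ is a nonnegative supermartingale that starts at one. By Ville's inequality, the probability that it ever exceeds $|U|/\delta$ is at most $\delta/|U|$. A union bound over $U$ completes the proof.
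\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Apply Lemmas~\ref{lem:surrogate} and~\ref{lem:concentration} with $U=\{v^\gamma:v\in\cN\}$. With probability at least $1-\delta$,
\[
F\le\min_{v\in\cN}V(v^\gamma)+\frac{R+k\ln(e(T+1))+\ln(1/\delta)}{\gamma^2}.
\]
By Eq.~\eqref{eq:smooth} and Lemma~\ref{lem:grid}, the minimum is at most $(1+2\gamma)(1+\frac1T)V^*\le(1+2\gamma)V^*+2$.
\end{proof}

\paragraph{Analysis of \adaalg}
Lemma~\ref{lem:concentration} does not require $v$ to respect the floor. This is what allows the midpoint argument to be carried out on the surrogate.

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
There are at most $T$ epochs. Apply Lemma~\ref{lem:concentration} to each, conditionally on the history at its start and with confidence $\delta/T$. With probability at least $1-\delta$, on every prefix of every epoch the regret against each $v\in U$ is at most $S_t(v)+D/\gamma^2$. Part (b) now follows from Lemma~\ref{lem:surrogate}, and part (c) follows from Eq.~\eqref{eq:test} and $D\le\Lambda$.

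For part (a), let $\tau$ be the length of the epoch. There is $z\in\Delta_k$ with $z_1\ge2\gamma$ and $S_{\tau-1}(z)>-5\Lambda/\gamma^2$. Indeed, if $\tau>1$ the test did not fire after round $\tau-1$, and if $\tau=1$ we can take $z=e_1$ since $S_0=0$. The midpoint $(v+z)/2$ lies in $\Delta_k^\gamma$. Concavity and Lemma~\ref{lem:surrogate} give
\[
S_{\tau-1}(v)\le2S_{\tau-1}\Big(\frac{v+z}{2}\Big)-S_{\tau-1}(z)\le\frac{2R+5\Lambda}{\gamma^2}.
\]
The regret of the last round is at most $f_\tau(w_\tau)\le1/\gamma\le D/\gamma^2$. The total is therefore at most $(2R+5\Lambda+2D)/\gamma^2=7\Lambda/\gamma^2$.
\end{proof}

\paragraph{Analysis of \mwalg}
Define the linearized gain of a mixture $v$, and that of the nominal distribution, by
\begin{equation}\label{eq:G}
G(v)=\sum_{t=1}^T\Em\left[\frac{h_tq_v}{Q_t^2}\right],\qquad B=G(e_1)=\sum_{t=1}^T\Em\left[\frac{h_t}{Q_t^2}\right].
\end{equation}
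The function $G$ is linear. For $v_1>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
F^2\le G(v)\,V(v).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mw}]
Write $\tilde q_j=q_{e_j^\gamma}$, so that $\tilde q_j\le c$ and $\sum_jx_{t,j}\tilde q_j=Q_t$. Since $z_{t,j}=h_t(X_t)\tilde q_j(X_t)/Q_t(X_t)^3$, we have $0\le\eta z_{t,j}\le\frac12$ and
\[
\E_t[z_{t,j}]=\Em\left[\frac{h_t\tilde q_j}{Q_t^2}\right],\qquad \sum_jx_{t,j}\E_t[z_{t,j}]=f_t(w_t).
\]
With $b_t=\Em[h_t/Q_t^2]$, the second moments satisfy
\[
\sum_jx_{t,j}\E_t[z_{t,j}^2]=\Em\left[\frac{h_t^2\sum_jx_{t,j}\tilde q_j^2}{Q_t^5}\right]\le c\,\Em\left[\frac{h_t}{Q_t^4}\right]\le\frac{c\,b_t}{\gamma^2}.
\]
Let $\Phi_t=\sum_jW_{t,j}$. Using $\frac1{1-y}\le1+y+2y^2$ on $[0,\frac12]$ and $2\eta c/\gamma^2=\gamma$, we obtain
\[
\E_t\left[\frac{\Phi_{t+1}}{\Phi_t}\right]\le\exp\big(\eta f_t(w_t)+\eta\gamma b_t\big),
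\qquad
\E_t\left[\frac{W_{t,j}}{W_{t+1,j}}\right]=1-\eta\E_t[z_{t,j}]\le\exp\big(-\eta\E_t[z_{t,j}]\big).
\]
Iterating gives $\E[\Phi_{T+1}e^{-\eta F-\eta\gamma B}]\le k$ and $\E[e^{\eta G(e_j^\gamma)}/W_{T+1,j}]\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$, for every $j$,
\[
\eta G(e_j^\gamma)-\ln\frac{2k}\delta\le\ln W_{T+1,j}\le\ln\Phi_{T+1}\le\eta F+\eta\gamma B+\ln\frac{2k}\delta.
\]
In other words $G(e_j^\gamma)\le F+C+\gamma B$, where $C=4c\ln(2k/\delta)/\gamma^3$.

Since $e_1^\gamma=e_1$, the case $j=1$ gives $B\le(F+C)/(1-\gamma)$. Substituting this back and using linearity, we get $G(u^\gamma)\le(F+C)/(1-\gamma)$ for every $u\in\Delta_k$. By Eqs.~\eqref{eq:CS} and~\eqref{eq:smooth},
\[
F-C\le\frac{F^2}{F+C}\le\frac{V(u)}{(1-\gamma)^2}\le(1+6\gamma)V(u),
\]
where the last step uses $\gamma\le\frac12$. Take the infimum over $u$.
\end{proof}

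\paragraph{Analysis of the lower bound}
We average over a hypercube of instances, as in Assouad's method~\cite{assouad1983}. Since the learner controls where it samples, we must also account for learning faster by oversampling.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Set $d=KL$, $M=\epsilon^{-\theta}$, $\pi=\epsilon^2/M\le1$ and $Z=\frac12+\frac\epsilon4$. By the law of large numbers there is an integer $m>T$ with
\[
\zeta:=\Big(1-\frac Tm\Big)^2\Pr\big[\mathrm{Bin}(dm,\pi)\le2dm\pi-T\big]\ge1-\frac\epsilon{200}.
\]

\emph{The instance.}
Let $\cX$ have $4dm$ points. Split it into a set $A$ of $2dm$ points and $d$ pairs of cells $C_{i,+},C_{i,-}$ of $m$ points each. Split the index set $[d]$ into blocks $I_1,\ldots,I_K$ of size $L$. Besides the constant density, the dictionary contains
\[
q_{b,s}=\frac1Z\Big(\one_A+K\epsilon\sum_{i\in I_b}\one_{C_{i,s_i}}\Big),\qquad b\in[K],\ s\in\{+,-\}^{I_b}.
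\]
Each has integral $(\frac12+\frac{K\epsilon L}{4d})/Z=1$ and is at most $2\max\{1,K\epsilon\}$.

Draw $\sigma\in\{+,-\}^d$ uniformly and call the cells $C_{i,\sigma_i}$ \emph{active}. Let $h=1$ on $A$ and $h=0$ on inactive cells. At each point of an active cell, independently, let $h=M$ with probability $\pi$ and $h=0$ otherwise. Let $\cE$ be the event that $h$ is nonzero at no more than $2dm\pi$ points outside $A$. On $\cE$ the function $h$ is $p$-admissible: for $p<\infty$ we have $\Em[h^p]\le\frac12+\frac12M^p\pi=1$, and for $p=\infty$ we have $M=1$.

Let $u$ put weight $1/K$ on each $q_{b,s}$ whose pattern $s$ is the restriction of $\sigma$ to $I_b$. Then $q_u$ equals $1/Z$ on $A$ and $\epsilon/Z$ on the active cells, which have total mass $\frac14$. Hence
\begin{equation}\label{eq:comparator}
\E[V(u)]=T\Big(\frac Z2+\frac{\epsilon Z}4\Big)=TZ^2.
\end{equation}

\emph{The cost of one round.}
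Let $P_t$ be the learner's sampling distribution in round $t$, so that its cost is $\sum_x\mu(x)^2h(x)/P_t(x)$. Condition on $\sigma$, on the learner's internal randomness, and on its observations before round $t$. The values of $h$ at unvisited points are still independent with their original law, and fewer than $T$ points have been visited. So $\cE$ has conditional probability at least $\Pr[\mathrm{Bin}(dm,\pi)\le2dm\pi-T]$. This remains true if we also condition on $h(x)=M$ at one unvisited active point $x$.

Discard the visited points outside $A$. Apply the Cauchy--Schwarz inequality $\sum_{x\in Y}\mu(x)^2/P_t(x)\ge\mu(Y)^2/P_t(Y)$ to $Y=A$ and to the unvisited part of each active cell, whose mass is at least $(1-T/m)/(4d)$. Summing over rounds gives
\begin{equation}\label{eq:J}
\E[F\one_{\cE}]\ge\zeta\sum_{t=1}^T\E[J_t],\qquad\text{where }J_t=\frac1{4P_t(A)}+\sum_{i=1}^d\frac{\epsilon^2}{16d^2P_t(C_{i,\sigma_i})}.
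\end{equation}
For $s\in\{+,-\}$ define
\[
y_{t,i}^s=\frac{4dZ}\epsilon P_t(C_{i,s}),\qquad \phi_{t,i}^s=\frac1{y_{t,i}^s}+y_{t,i}^s-2+y_{t,i}^{-s}\in[0,\infty].
\]
Add $Z^2(P_t(\cX)-1)=0$ to $J_t$ and use $\frac1{4P_t(A)}+Z^2P_t(A)\ge Z$. This yields
\begin{equation}\label{eq:excess}
J_t\ge Z-Z^2+\frac{\epsilon Z}{4d}\sum_{i=1}^d\big(\phi_{t,i}^{\sigma_i}+2\big)=Z^2+\frac{\epsilon Z}{4d}\sum_{i=1}^d\phi_{t,i}^{\sigma_i}.
\end{equation}
Since $\frac1y+2y-2\ge\max\{\frac12,y\}$ for all $y\ge0$, we also have
\begin{equation}\label{eq:two}
\phi_{t,i}^++\phi_{t,i}^-\ge\max\big\{1,\ y_{t,i}^++y_{t,i}^-\big\}.
\end{equation}

\emph{The cost of one pair.}
Fix $i$ and the other signs, and drop the index $i$ from $y$ and $\phi$. Write $\E^s$ for expectation when $\sigma_i=s$, and $\E^0$ for expectation when $h$ is set to zero on both cells of the pair. Let $N_t$ be the number of draws from these two cells before round $t$.

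Couple the runs under $\E^s$ and $\E^0$ by using the same randomness and the same values of $h$ outside the pair. Given the second run, with probability at least $(1-\pi)^{N_t}$ the function $h$ of the first run vanishes at all points of the pair that the second run visits before round $t$. In that case both runs choose the same $P_t$. Thus $\E^s[\phi_t^s]\ge\E^0[(1-\pi)^{N_t}\phi_t^s]$, and
\[
\sum_{t=1}^T\big(\E^+[\phi_t^+]+\E^-[\phi_t^-]\big)\ge\Gamma:=\sum_{t=1}^T\E^0\big[(1-\pi)^{N_t}(\phi_t^++\phi_t^-)\big].
\]
The sequence $\omega_t=\E^0[(1-\pi)^{N_t}]$ starts at one and is nonincreasing. The first bound in Eq.~\eqref{eq:two} therefore gives $\Gamma\ge T\omega_{T+1}$. Moreover,
\[
\omega_t-\omega_{t+1}=\frac{\pi\epsilon}{4dZ}\,\E^0\big[(1-\pi)^{N_t}(y_t^++y_t^-)\big],\qquad \frac{\pi\epsilon}{4dZ}\le\frac{\epsilon^{3+\theta}}{2d}\le\frac1T.
\]
So the second bound in Eq.~\eqref{eq:two} gives $\Gamma\ge T(1-\omega_{T+1})$. Hence $\Gamma\ge T/2$, and averaging over the signs shows that $\sum_t\E[\phi_{t,i}^{\sigma_i}]\ge T/4$ for every $i$.

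\emph{Conclusion.}
By Eq.~\eqref{eq:excess} and $Z\ge\frac12$, we have $\sum_t\E[J_t]\ge TZ^2+\epsilon T/32$. Combine this with Eqs.~\eqref{eq:comparator} and~\eqref{eq:J}, noting that $Z^2+\epsilon/32\le1$:
\[
\E[\Reg(u)\one_{\cE}]\ge\zeta\Big(TZ^2+\frac{\epsilon T}{32}\Big)-TZ^2\ge\frac{\epsilon T}{32}-\frac{\epsilon T}{200}\ge\frac{\epsilon T}{40}.
\]
Some pair $(\sigma,h)$ in $\cE$ therefore has expected regret at least $\epsilon T/40$.
\end{proof}

\section{Conclusions and Open Problems}

We have determined the minimax regret of online variance reduction with mixtures, jointly in the horizon, the number of proposals, the density bound and the number of moments, up to a factor $\order((\ln T)^{1/3})$. The rates are tight up to constants for very large dictionaries, for selecting one proposal, and under full information. We do not know whether the remaining logarithmic factor is necessary. Our results are also worst-case over dictionaries, and it would be useful to identify the complexity of a given one. Finally, our algorithms use a known bound on the integrand or on one of its moments, and the price of adapting to it remains open.

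\appendix

\section{The Full-Information Case}\label{app:full}

For individual probabilities on a finite set, Borsos et al.~\cite{borsos2018} obtain regret $\order(\sqrt T)$ by following the leader with the regularizer $\Em[1/q]$. We use the same regularizer and also subtract the linearized gain from the objective. This controls the quantity $B$ of Eq.~\eqref{eq:G}, which in turn bounds the stability term for an arbitrary dictionary.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Let $\gamma=1/(2\sqrt T)$ and $H_t=1+\sum_{s\le t}h_s$. The learner plays
\[
w_t\in\argmin_{w\in\Delta_k^\gamma}\Psi_{t-1}(w),\qquad\text{where }\Psi_t(w)=\Em\left[\frac{H_t}{q_w}\right]-\sum_{s=1}^t\Em\left[\frac{h_sq_w}{Q_s^2}\right].
\]
On $\Delta_k^\gamma$ all densities are at least $\gamma$, so $\Psi_t$ is continuous and can be differentiated under the expectation.

Fix $w\in\Delta_k^\gamma$ and write $y=q_w/Q_t$, $H=H_{t-1}$ and $h=h_t$. The second part of $\Psi_{t-1}$ is linear, so first-order optimality of $w_t$ gives
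\[
\Psi_{t-1}(w)-\Psi_{t-1}(w_t)\ge\Em\left[\frac H{Q_t}\Big(\frac1y+y-2\Big)\right].
\]
Add $\Psi_t(w)-\Psi_{t-1}(w)=\Em\big[\frac h{Q_t}(\frac1y-y)\big]$. Since $H\ge1\ge h$,
\begin{align*}
\Psi_t(w)-\Psi_{t-1}(w_t)&\ge\Em\left[\frac{(H+h)/y+(H-h)y-2H}{Q_t}\right]\\
&\ge2\,\Em\left[\frac{\sqrt{H^2-h^2}-H}{Q_t}\right]\ge-2\,\Em\left[\frac h{HQ_t}\right].
\end{align*}
Because $H_t\le2H_{t-1}$, we have pointwise $\sum_th_t/H_{t-1}^2\le2\sum_t(1/H_{t-1}-1/H_t)\le2$. The Cauchy--Schwarz inequality then gives $\sum_t\Em[h_t/(H_{t-1}Q_t)]\le\sqrt{2B}$. Telescoping and using $\Psi_0\ge0$, we find $\Psi_T(v)\ge-2\sqrt{2B}$ for every $v\in\Delta_k^\gamma$. That is,
\begin{equation}\label{eq:fullG}
G(v)\le V(v)+\Em[1/q_v]+2\sqrt{2B}.
\end{equation}
For $v=e_1$ this implies $(\sqrt B-\sqrt2)^2\le T+3\le4T$, so $\sqrt{2B}\le5\sqrt T$. Now take $v=u^\gamma$. By Eqs.~\eqref{eq:CS}, \eqref{eq:fullG} and~\eqref{eq:smooth},
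\[
F\le\frac{G(v)+V(v)}2\le(1+2\gamma)V(u)+\frac1{2\gamma}+5\sqrt T.
\]
Taking the infimum over $u$ and using $V^*\le T$ gives $\Reg\le7\sqrt T$.

For the lower bound, let $\mu$ be uniform on $\{1,2\}$, let $q_2=(2,0)$, and set $h_t(1)=1$ in all rounds. Sampling the point $2$ with probability $y$ costs
\[
\frac1{4(1-y)}+\frac{h_t(2)}{4y}\ge\frac{1+y}4+\frac{h_t(2)}{4y},
\]
and mixtures realize every $y\in[0,\frac12]$. Let $\bar y_t$ be the learner's expected value of $y$ in round $t$ when $h_s(2)=0$ for all $s$. If $\sum_t\bar y_t\ge\sqrt T/4$, its expected regret on this sequence is at least $\sqrt T/16$.

Otherwise some round $\tau$ has $\bar y_\tau\le1/(4\sqrt T)$. Change $h_\tau(2)$ to one, which does not affect the learner's choice in round $\tau$. By Jensen's inequality its expected total cost is at least $T/4+\sqrt T$. The mixture with $y=1/(\sqrt T+1)$ costs $(\sqrt T+1)^2/4$. The expected regret is therefore at least $\sqrt T/2-1/4\ge\sqrt T/4$.
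\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $m=k(T+1)$, and let $\cN$ consist of the points of $\Delta_k$ whose coordinates are positive multiples of $1/m$. Then $|\cN|=\binom{m-1}{k-1}\le\binom mk\le(e(T+1))^k$. Given $u$, the positive integers $\lfloor kTu_j\rfloor+1$ sum to at most $m$. Increase the first until the sum is $m$, and divide by $m$. The result $v\in\cN$ satisfies $v_j\ge kTu_j/m=\frac T{T+1}u_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.}
Admissibility gives $\Em[h_t]\le1$, so $V^*\le V(e_1)\le T$. Let $\gamma=\psi/T$. If $\gamma>\frac12$, always playing $e_1$ has regret at most $T\le2\psi$.

Otherwise let $M=\gamma^{-\theta}$. If the second term attains the minimum in $\psi$, then $k\le T$, and we run \alg with $R=\order(k\ln T)$. If the third term does, we run \mwalg. In both cases we use the floor $\gamma$ and feed the algorithm $h_t'=\min\{h_t,M\}/M$. Primes denote quantities defined from $h_t'$.

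For $p<\infty$ we have $h_t-Mh_t'\le h_t^pM^{1-p}=\gamma^2h_t^p$, and for $p=\infty$ we have $h_t'=h_t$. Since $Q_t\ge\gamma$, it follows that $F\le MF'+\gamma T$. Also $M(V^*)'\le V^*\le T$. Hence $\Reg\le M\,\Reg'+\gamma T$. Neither algorithm depends on $\delta$, so we may integrate the tail bounds of Theorems~\ref{thm:base} and~\ref{thm:mw}. This gives, respectively,
\[
\E[\Reg]=\order\Big(\gamma T+\frac{k\ln T}{\gamma^{2+\theta}}\Big)\qquad\text{and}\qquad\E[\Reg]=\order\Big(\gamma T+\frac{c\ln k}{\gamma^{3+\theta}}\Big).
\]
In the case where each algorithm is used, its bound is $\order(\gamma T)=\order(\psi)$.

\emph{Lower bound.}
A dictionary can be padded with copies of $q_1$, and $c\ge2$. So Lemma~\ref{lem:lower} gives $\mathcal R_p(k,c,T)\ge\epsilon T/40$ whenever $\epsilon\in(0,1]$ and the integers $K,L\ge1$ satisfy
\begin{equation}\label{eq:conditions}
K2^L+1\le k,\qquad K\epsilon\le\frac c2,\qquad\epsilon^{3+\theta}T\le2KL.
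\end{equation}
We will use $\lfloor c/(2\epsilon)\rfloor\ge c/(4\epsilon)$, which holds because $c/(2\epsilon)\ge1$.

Suppose first that $k<\max\{16,T^2\}$. Take $L=1$,
\[
\epsilon=\min\left\{1,\Big(\frac k{2T}\Big)^{\frac1{3+\theta}},\Big(\frac c{2T}\Big)^{\frac1{4+\theta}}\right\},\qquad K=\min\left\{\Big\lfloor\frac{k-1}2\Big\rfloor,\Big\lfloor\frac c{2\epsilon}\Big\rfloor\right\}.
\]
Since $\lfloor(k-1)/2\rfloor\ge k/4$ for $k\ge3$, we have $2K\ge\min\{k/2,\,c/(2\epsilon)\}\ge\epsilon^{3+\theta}T$. So Eq.~\eqref{eq:conditions} holds. Here $\ln k=\order(\ln T)$ and both exponents are at most $\frac13$, which gives $\epsilon T=\Omega(\psi/(\ln T)^{1/3})$.

Suppose next that $k\ge\max\{16,T^2\}$. Take $L=\lfloor\frac14\log_2k\rfloor\ge1$,
\[
\epsilon=\min\left\{1,\Big(\frac{cL}{2T}\Big)^{\frac1{4+\theta}}\right\},\qquad K=\min\left\{T,\Big\lfloor\frac c{2\epsilon}\Big\rfloor\right\}.
\]
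Then $K2^L+1\le k^{3/4}+1\le k$ and $2KL\ge\min\{2T,\,cL/(2\epsilon)\}\ge\epsilon^{3+\theta}T$. So Eq.~\eqref{eq:conditions} holds again, and $L=\Omega(\ln k)$ gives $\epsilon T=\Omega(\psi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
Let $\gamma=(\ln k/T)^{1/3}$. If $\gamma>\frac12$, always play $e_1$. Otherwise run \alg with $\cP$ replaced by the Bayes update $x_{1,j}=1/k$ and $x_{t+1,j}=x_{t,j}r_{t,j}$. This stays in $\Delta_k$ because $\inner{x_t,r_t}=1$, so $\sum_t\ln r_{t,j}\le\ln k$ for every $j$. Eq.~\eqref{eq:reduction} then gives $S_T(e_j^\gamma)\le(\ln k)/\gamma^2$.

Lemma~\ref{lem:concentration} does not use Eq.~\eqref{eq:portfolio}, so it applies with $U=\{e_j^\gamma:j\in[k]\}$. Together with Eq.~\eqref{eq:smooth} and $\min_jV(e_j)\le T$, it shows that with probability at least $1-\delta$,
\[
\max_j\Reg(e_j)\le2\gamma T+\frac{2\ln k+\ln(1/\delta)}{\gamma^2}.
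\]
Integrating over $\delta$ gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:lower} with $\theta=0$, $K=1$, $L=\lfloor\log_2(k-1)\rfloor$ and $\epsilon=\min\{1,(2L/T)^{1/3}\}$. The densities are bounded by $2$, and the comparator is a single proposal.
\end{proof}

\end{document}
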